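# Submodular Point Processes Are One Insertion and One Deletion Away from Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A *submodular point process (SPP)* draws a set with probability proportional to a non-negative submodular function. We ask how many points must be changed to turn a uniformly random set into an exact sample of an SPP. The answer is at most one insertion and one deletion, with probability one, for every such function on every ground set. This is optimal and holds for every product prior, and monotone functions need no deletion. Under a cardinality constraint, every SPP is a uniform $k$-subset after at most one swap. For monotone functions we extend the result to determinantal and all other strongly Rayleigh priors, where a product of $r$ functions costs at most $r$ insertions and $r$ deletions. We also show that monotone SPPs are negatively associated and have the stochastic covering property, and we obtain bounded size-bias couplings for submodular functions.

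## 1 Introduction

Submodular functions are a standard way to score a subset for coverage or diversity. Let $V=\{1,\dots,n\}$ and write $f(j\mid S)=f(S+j)-f(S)$ for $j\notin S$. A function $f:2^V\to\mathbb R$ is *submodular* if these gains do not increase as $S$ grows, or equivalently if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. It is *monotone* if all gains are non-negative.

Iyer and Bilmes [17] turned such scores into probability models by setting $P(S)\propto f(S)$, as an alternative to the *Log-SPPs* $P(S)\propto e^{f(S)}$, which include determinantal point processes (DPPs). To handle constraints and priors together, for a distribution $\mu$ on $2^V$ and $f\ge0$ with $\mathbb E_\mu f>0$ we put

$$\mu_f(S)=\frac{\mu(S)f(S)}{\mathbb E_\mu f}.\tag{1}$$

This is an SPP when $\mu$ is uniform, and a $k$-SPP when $\mu$ is uniform on sets of size $k$. We treat only submodular $f$. The supermodular processes of [17] include the point mass at $V$, so nothing below applies to them.

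The factor $f$ is meant to make samples more diverse than those of $\mu$. How much of a sample does it actually change? We show that for every product measure $\mu$ and every non-negative submodular $f$, one can couple $X\sim\mu$ with $Y\sim\mu_f$ so that

$$|Y\setminus X|\le1\quad\text{and}\quad|X\setminus Y|\le1\qquad\text{always.}\tag{2}$$

## 2 Submodular Point Processes and Couplings

We write $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$, and $x_j(S)=\mathbf 1[j\in S]$. Call $Y$ an *$r$-edit* of $X$ if $|Y\setminus X|\le r$ and $|X\setminus Y|\le r$.

A function $f\ge0$ is *$r$-local for $\mu$* if some non-negative measure on pairs $(X,Y)$, supported on $r$-edits, has marginals $(\mathbb E_\mu f)\mu$ and $f\mu$. This is automatic when $\mathbb E_\mu f=0$. Otherwise it says that $\mu$ and $\mu_f$ can be coupled by $r$-edits. The $r$-local functions are closed under non-negative linear combinations.

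**Existing Work:** Iyer and Bilmes [17] study inference in SPPs, and observe empirically that their probabilities vary over a narrow range. One precise form of this follows from Feige, Mirrokni and Vondrák [12]: an SPP gives no set more than four times its uniform probability. Marton's transportation inequality [18] then yields a coupling with $O(\sqrt n)$ changes in expectation. We know of no better general bound in the literature, and Lemma 1 shows that a density bound alone cannot give one. For monotone $f$, Harris' inequality [15] and a short calculation give one change in expectation, but no almost sure bound.

Reimer's inequality [22], which extends that of van den Berg and Kesten [4], implies that conditioning a product measure on an event with certificates of size $r$ changes at most $r$ coordinates. This applies to the summands of cut and coverage functions, for which (2) can also be checked by hand. General submodular functions are not non-negative combinations of these.

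Other work concerns Markov chains. Rebeschini and Karbasi [21] give mixing conditions for Log-SPPs. Abdolazimi and Oveis Gharan [1] show that $k$-SPPs of coverage-like functions have log-concave generating polynomials, and that this fails for some monotone submodular functions. Work on concentration is discussed in Section 4.

Our proofs borrow three devices. Changing one coordinate at a time goes back to [4], and the reduction from product measures to complementary pairs is due to van den Berg and Fiebig [3]. Induction on an item of non-negative influence is due to Feder and Mihail [11]; Garbe and Vondrák [13] use a related adaptive ordering.

Our contributions are as follows. **1)** Two samples of any SPP can be coupled to be complementary, except for at most one shared and one missed point. This gives (2). **2)** Every $k$-SPP is within one swap of a uniform $k$-subset. **3)** A product of $r$ monotone submodular functions is $r$-local for every strongly Rayleigh prior. **4)** For monotone SPPs we give an explicit law for the inserted point, and prove negative association and stochastic covering. **5)** We derive a Poisson-type recursion for the tails of submodular functions.

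## 3 Coupling an SPP to Its Prior

We first show what cannot be improved. We then treat product priors, cardinality constraints and strongly Rayleigh priors in turn.

### 3.1 Lower Bounds and the General Coupling

**Lemma 1.** *Let $\mu$ be uniform.*

*(a) For the submodular function $x_1(1-x_2)$, every coupling of $\mu$ and $\mu_f$ makes both an insertion and a deletion with probability at least $1/4$.*

*(b) For odd $n$, some monotone subadditive function with values in $\{1,2\}$ requires $\Omega(\sqrt n)$ insertions in expectation.*

*(c) If $f$ is not submodular, then fixing all but two coordinates and subtracting an affine function can produce a non-negative function that is not $1$-local.*

*Proof.* For (a), consider the event that $1\notin X$ and $2\in X$. For (b), take $f(S)=1+\mathbf 1[|S|>n/2]$. Then $\mathbb E|Y|-\mathbb E|X|=\frac13\mathbb E\big||X|-n/2\big|=\Theta(\sqrt n)$. For (c), restrict to a square on which submodularity fails, and subtract the affine function that agrees with $f$ at its three lower corners. What remains is a positive multiple of $x_ix_j$, which requires two insertions into the empty set. $\square$

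For the upper bound we use a theorem of Edmonds [10]. Let $f_0$ be submodular with $f_0(\emptyset)=0$. For an ordering $\sigma$ of $V$, let $s^\sigma(S)=\sum_{j\in S}s_j^\sigma$ be the modular function that agrees with $f_0$ on all prefixes of $\sigma$. Then $s^\sigma\le f_0$, and some convex combination $s=\sum_\sigma\lambda_\sigma s^\sigma$ satisfies $\sum_j\min(s_j,0)=\min_S f_0(S)$.

**Lemma 2.** *Every non-negative submodular $f$ can be written as*

$$f=c+\sum_jv_jx_j+\sum_jw_j(1-x_j)+\sum_\sigma g_\sigma,\tag{3}$$

*where $c,v_j,w_j\ge0$ and each $g_\sigma$ is non-negative, submodular and zero on all prefixes of $\sigma$. In particular, $f(\emptyset)=c+\sum_jw_j$.*

*Proof.* Apply Edmonds' theorem to $f_0=f-f(\emptyset)$. Put $g_\sigma=\lambda_\sigma(f_0-s^\sigma)$, $v_j=\max(s_j,0)$ and $w_j=\max(-s_j,0)$. The remaining constant is $c=f(\emptyset)-\sum_jw_j=\min f\ge0$. $\square$

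The next lemma is the main step. Starting from a sample, we try to flip every coordinate in turn while preserving the distribution. Some flips must be refused, and a label carried with the sample limits the refusals to one in each direction.

**Lemma 3.** *Let $g\ge0$ be submodular and not identically zero. Suppose that either $g([t])=0$ for $t=0,\dots,n$, or $g$ is monotone. Then two samples $W,Y$ of the SPP of $g$ can be coupled so that*

$$|W\cap Y|\le1\quad\text{and}\quad|V\setminus(W\cup Y)|\le1.\tag{4}$$

*In the monotone case, $W\cup Y=V$.*

*Proof.* Consider the first case. At time $t$, divide the mass $g(S)$ of each set $S$ among the labels $0,1,2$, in the respective amounts

$$g(S\cap[t]),\qquad g(S)-g(S\cap[t])-g(S\cup[t]),\qquad g(S\cup[t]).\tag{5}$$

The middle amount is non-negative by submodularity, since $g([t])=0$. We show how to move the mass from its position at time $t$ to its position at time $t-1$.

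Fix $S$ with $t\notin S$, and put

$$u=g(S\cap[t-1]),\qquad b=g(S\cup[t]),\qquad a=g(S)-u-b,$$

$$\alpha=g(t\mid S\cap[t-1]),\qquad\Delta=g(t\mid S),\qquad\beta=-g(t\mid S\cup[t-1]).$$

The masses (5) at $S$ and $S+t$ are as follows.

| time | set | label 0 | label 1 | label 2 |
|---|---|---|---|---|
| $t$ | $S$ | $u$ | $a$ | $b$ |
| $t$ | $S+t$ | $u+\alpha$ | $a+\Delta-\alpha$ | $b$ |
| $t-1$ | $S$ | $u$ | $a-\beta$ | $b+\beta$ |
| $t-1$ | $S+t$ | $u$ | $a+\Delta$ | $b$ |

Both $S$ and $[t-1]$ lie between $S\cap[t-1]$ and $S\cup[t-1]$, and $g(t\mid[t-1])=0$. Submodularity and the non-negativity of the third row therefore give

$$\alpha\ge\max(\Delta,0),\qquad a\ge\beta\ge\max(-\Delta,0).\tag{6}$$

We make three moves, each feasible by (6).

1. At $S+t$, relabel mass $\alpha$ from $0$ to $1$. The masses are now $(u,a,b)$ at $S$ and $(u,a+\Delta,b)$ at $S+t$.
2. If $\Delta\ge0$, *hold* at $S+t$ an amount $\Delta$ of the mass just relabelled. If $\Delta<0$, hold at $S$ an amount $-\Delta$ of the mass with label $1$. Exchange all other mass between $S$ and $S+t$, keeping its labels. Both sides send $(u,\,a+\min(\Delta,0),\,b)$, so the totals do not change.
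3. At $S$, relabel mass $\beta$ from $1$ to $2$, including all mass held at $S$.

This produces the last two rows of the table. Performing the moves for every $S$ defines a Markov transition on labelled sets that carries the normalized measure at time $t$ to that at time $t-1$.

Run these transitions for $t=n,\dots,1$, and let $W$ and $Y$ be the initial and final sets. Both have law proportional to $g$. Coordinate $t$ can change only at step $t$, and it does change unless the trajectory is held. Thus $t\in W\cap Y$ only if the label leaves $0$ at step $t$, and $t\notin W\cup Y$ only if the label enters $2$ at step $t$. Labels never decrease, so each of these happens at most once.

For monotone $g$, replace (5) by $g(S\cap[t])$, $g(S)-g(S\cap[t])$ and $0$. The same table holds with $b=\beta=0$, and (6) holds because $0\le\Delta\le\alpha$. No mass is ever held at $S$, so $W\cup Y=V$. $\square$

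**Theorem 1.** *Two samples of any SPP can be coupled so that (4) holds.*

*Proof.* By Lemma 2, the SPP is a mixture of the SPPs of the nonzero terms of (3), so it suffices to treat each term. Lemma 3 handles $g_\sigma$, after renumbering $V$. For the terms $1$, $x_j$ and $1-x_j$, take $Y=V\setminus W$, $Y=(V\setminus W)+j$ and $Y=(V\setminus W)-j$ respectively. $\square$

**Theorem 2.** *Every non-negative submodular $f$ is $1$-local for every product measure $\mu$. If $f$ is monotone, the coupling can be chosen with $X\subseteq Y$.*

*Proof.* Assume $\mathbb E_\mu f>0$. Draw $X\sim\mu$ and $W\sim\mu_f$ independently, and condition on $I=X\cap W$ and $J=X\cup W$. Since $\mu(X)\mu(W)=\mu(I)\mu(J)$, the conditional law of $W'=W\setminus I$ is the SPP of $f(I\cup\cdot)$ on the ground set $J\setminus I$. The complement of $W'$ in this ground set is $X\setminus I$.

Given $W'$, draw $Y'$ from the coupling of Theorem 1, or from that of Lemma 3 if $f$ is monotone. Put $Y=I\cup Y'$. Given $(I,J)$, the sets $Y$ and $W$ have the same law, so $Y\sim\mu_f$. Finally,

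$$Y\setminus X=W'\cap Y',\qquad X\setminus Y=(J\setminus I)\setminus(W'\cup Y').\qquad\square$$

### 3.2 Cardinality Constraints

For dependent priors we use induction. Given an item $j$ with $p=\mathbb E_\mu x_j\in(0,1)$, let $\mu^0$ and $\mu^1$ be the laws of $X\setminus\{j\}$ given $j\notin X$ and given $j\in X$. For $S\subseteq V-j$, put $f^0(S)=f(S)$ and $f^1(S)=f(S+j)$. Write $F^0=\mathbb E_{\mu^0}f^0$, $F^1=\mathbb E_{\mu^1}f^1$ and $D_j=F^1-F^0$. Then

$$\operatorname{Cov}_\mu(f,x_j)=p(1-p)D_j.\tag{7}$$

If $\mu$ is *homogeneous*, meaning that $|X|$ is constant, these covariances sum to zero.

**Lemma 4.** *Suppose $D_j\ge0$ and $f^1=g+h$, where $g,h\ge0$ and $\mathbb E_{\mu^1}h=(1-p)D_j$. Suppose that $f^0$ is $r$-local for $\mu^0$ and $g$ is $r$-local for $\mu^1$. If $D_j>0$, suppose also that $X\sim\mu^0$ and $Z\sim(\mu^1)_h$ can be coupled so that $Z+j$ is an $r$-edit of $X$. Then $f$ is $r$-local for $\mu$.*

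*Proof.* Add three measures on pairs: $1-p$ times the measure for $f^0$; $p$ times the measure for $g$, with $j$ added to both sets; and $p(1-p)D_j$ times the law of $(X,Z+j)$.

The first marginal of the sum is $(1-p)(F^0+pD_j)\mu^0$ on sets without $j$, and $p(F^1-(1-p)D_j)\mu^1$ on sets with $j$. Since $F^0+pD_j=F^1-(1-p)D_j=\mathbb E_\mu f$, this is $(\mathbb E_\mu f)\mu$. The corresponding parts of the second marginal are $(1-p)f^0\mu^0$ and $p(g+h)\mu^1$, which make up $f\mu$. $\square$

**Theorem 3.** *Every non-negative submodular $f$ is $1$-local for the uniform distribution on $k$-subsets. That is, every $k$-SPP is a uniform $k$-subset after at most one swap.*

*Proof.* We use induction on $n$. The cases $k\in\{0,n\}$ are trivial, so let $0<k<n$ and $p=k/n$.

We first choose an item. Put $e_j=\frac{n-1}{n}D_j$, so that $\sum_je_j=0$. For $i\ne j$, let $R$ be a uniform $(k-1)$-subset of $V-i-j$. Then

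$$\operatorname{Cov}(f,x_j-x_i)=\frac{k(n-k)}{n(n-1)}\,\mathbb E[f(R+j)-f(R+i)].$$

Using (7), then submodularity, then $f\ge0$, we get

$$e_j-e_i=\mathbb E[f(j\mid R)-f(i\mid R)]\le f(j\mid\emptyset)-f(i\mid V-i)\le f(\{j\})+f(V-i).$$

Choose distinct $i,j$ with $e_i\le0\le e_j$. Then $e_j\le f(\{j\})$ or $-e_i\le f(V-i)$. Complementing all sets preserves both submodularity and the conclusion, and turns the second alternative into the first. So we may assume

$$0\le e_j\le f(\{j\}).\tag{8}$$

Apply Lemma 2 to $f^1$, and keep only the terms $\ell=c+\sum_iw_i(1-x_i)$. Then $0\le\ell\le f^1$ and $\ell(\emptyset)=f(\{j\})$. Under $\mu^1$, each item is absent with probability $(n-k)/(n-1)$. Hence (8) gives

$$\mathbb E_{\mu^1}\ell\ge\frac{n-k}{n-1}f(\{j\})\ge(1-p)D_j.$$

Choose $\theta\in[0,1]$ so that $h=\theta\ell$ has mean $(1-p)D_j$ under $\mu^1$. Both $f^0$ and $g=f^1-h$ are non-negative and submodular, so the induction hypothesis applies to them.

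It remains to supply the coupling in Lemma 4. The law $(\mu^1)_h$ is a mixture of $\mu^1$ and the laws $\mu^1(\cdot\mid i\notin Z)$, and we treat each separately. Start with a uniform $k$-subset $X$ of $V-j$. To obtain $\mu^1$, delete a uniformly random member. To obtain $\mu^1(\cdot\mid i\notin Z)$, delete $i$ if it is present, and a uniformly random member otherwise. The result $Z$ has the required law by symmetry, and $Z+j$ is one swap from $X$. $\square$

### 3.3 Extensions to More General Priors

We say that $\mu$ has *negative regression* if, after any conditioning on the presence or absence of some items, $\mu^0$ stochastically dominates $\mu^1$ for every undetermined item $j$. By Strassen's theorem [23], the two laws can then be coupled by inclusion. A measure is *negatively associated* if increasing functions of disjoint sets of coordinates have non-positive covariance.

A measure is *strongly Rayleigh* if $\sum_S\mu(S)\prod_{j\in S}z_j$ has no zero with all $\operatorname{Im}z_j>0$. Examples include DPPs, $k$-DPPs, uniform spanning trees, and stratified samples with fixed stratum sizes. We use two results of Borcea, Brändén and Liggett [5, Theorems 4.2 and 4.9]. First, every strongly Rayleigh measure is a marginal of a homogeneous one on a larger ground set. Second, strongly Rayleigh measures remain negatively associated after any conditioning as above, and so have negative regression.

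Let $\mathcal M_r$ consist of the non-negative linear combinations of products of at most $r$ non-negative monotone submodular functions. Thus $\mathcal M_0$ consists of the non-negative constants.

**Theorem 4.** *Let $\mu$ be strongly Rayleigh, or homogeneous with negative regression. Then every $f\in\mathcal M_r$ is $r$-local for $\mu$.*

*Proof.* It suffices to treat homogeneous measures with negative regression. Indeed, we can extend $f$ to a larger ground set by ignoring the new items, and projection preserves $r$-edits.

We use induction on $n$, for all $r$ at once. The cases $n=0$ and $r=0$ are trivial, and an item whose status is deterministic can be removed. By linearity we may take $f=f_1\cdots f_r$, padding with constant factors. Since the covariances (7) sum to zero, some item $j$ has $D_j\ge0$.

Put $c_i=f_i(j\mid\emptyset)\ge0$ and $g_i=f_i^1-c_i$. Each $g_i$ is monotone and submodular, with $g_i(\emptyset)=f_i(\emptyset)\ge0$. Submodularity also gives $g_i\le f_i^0$. Expanding the product,

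$$f^1=\prod_i(g_i+c_i)=\prod_ig_i+q,\qquad q\in\mathcal M_{r-1}.$$

Since $f^0$ is increasing, negative regression gives

$$\mathbb E_{\mu^1}\prod_ig_i\le\mathbb E_{\mu^1}f^0\le F^0.$$

Hence $\mathbb E_{\mu^1}q\ge D_j$. Choose $\theta\in[0,1]$ so that $h=\theta q$ has mean $(1-p)D_j$ under $\mu^1$. The induction hypothesis applies to $f^0\in\mathcal M_r$, to $g=f^1-h\in\mathcal M_r$, and to $h\in\mathcal M_{r-1}$.

If $D_j>0$, couple $X\sim\mu^0$ with $X'\sim\mu^1$ so that $X'\subseteq X$. Then draw $Z\sim(\mu^1)_h$ as an $(r-1)$-edit of $X'$. The set $Z+j$ has at most $r$ items outside $X$ and has the same size as $X$, so it is an $r$-edit of $X$. Lemma 4 completes the proof. $\square$

The function $x_1\cdots x_r$ shows that $r$ cannot be reduced, even for uniform $r$-subsets of $2r$ items.

### 3.4 Sampling by One Insertion

In this subsection and the next, $\mu$ is a product measure with marginals $p_j\in(0,1)$. For monotone functions, the inserted point has an explicit law. Define

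$$d_jf(S)=\mathbb E_{R\sim\mu}\,f\big(j\mid(S\cap[j-1])\cup(R\setminus[j])\big).$$

Revealing the coordinates of $S$ in order gives the usual martingale expansion,

$$f(S)=\mathbb E_\mu f+\sum_j(x_j(S)-p_j)\,d_jf(S).\tag{9}$$

**Lemma 5.** *Let $\varphi,\psi\ge0$ have mean one under $\mu$. Suppose that $\varphi$ is submodular and $0\le\psi(j\mid S)\le\varphi(j\mid S)$ for all $j\notin S$. Draw $S\sim\mu_\psi$ and insert at most one item, choosing $j\notin S$ with probability $p_j\,d_j(\varphi-\psi)(S)/\psi(S)$. The result has law $\mu_\varphi$.*

*Proof.* The probabilities are non-negative. Submodularity and (9) at the empty set give

$$\sum_jp_jd_j\varphi(S)\le\sum_jp_jd_j\varphi(\emptyset)=1-\varphi(\emptyset)\le1.$$

Applying (9) to $\psi$, we obtain

$$\psi(S)\ge1-\sum_{j\notin S}p_jd_j\psi(S)\ge\sum_{j\notin S}p_jd_j(\varphi-\psi)(S).$$

So the probabilities sum to at most one, and their numerators vanish wherever $\psi(S)=0$.

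For $j\in S$ we have $p_j\mu(S-j)=(1-p_j)\mu(S)$, and $d_j(\varphi-\psi)$ does not depend on coordinate $j$. The density of the output with respect to $\mu$ is therefore

$$\psi(S)-\sum_{j\notin S}p_jd_j(\varphi-\psi)(S)+\sum_{j\in S}(1-p_j)d_j(\varphi-\psi)(S),$$

which equals $\varphi(S)$ by (9). $\square$

Taking $\psi=1$ gives an exact sampler for monotone $f$: draw $X\sim\mu$, and insert $j\notin X$ with probability $p_jd_jf(X)/\mathbb E_\mu f$. For uniform $\mu$, each $d_jf(X)$ is a scaled difference of two generalized partition functions $Z_f(A,B)=\sum_{A\subseteq S\subseteq B}f(S)$. These are computed in [17] for facility location and coverage functions.

### 3.5 Properties of SPPs

**A Correlation Inequality:** For a family $\mathcal A\subseteq2^V$, let $N(\mathcal A)$ be the set of $1$-edits of its members. Theorem 2 shows that, for every $\mathcal A$ and every non-negative submodular $f$,

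$$\mathbb E_\mu[f\,\mathbf 1_{\mathcal A}]\le\mathbb E_\mu[f]\;\mu(N(\mathcal A)).$$

**Log-SPPs:** For monotone submodular $f\ge0$, the law proportional to $\mu e^f$ is a mixture of the laws $\mu_{f^r}$, with weights proportional to $\mathbb E_\mu f^r/r!$. By Theorem 4, a sample $Y$ is an $R$-edit of a sample of $\mu$, where $R$ given $Y$ is Poisson with mean $f(Y)$.

**Negative Dependence:** Monotone SPPs are repulsive in two strong senses.

**Theorem 5.** *Let $f\ge0$ be monotone, submodular and nonzero, and let $Y\sim\mu_f$.*

*(a) Let $A\subseteq B\subseteq T\subseteq V$, where $Y\cap T=A$ and $Y\cap T=B$ both have positive probability. The law of $Y\setminus T$ given the first event is obtained from its law given the second by inserting at most one item.*

*(b) The measure $\mu_f$ is negatively associated.*

*Proof.* For (a), apply Lemma 5 on $V\setminus T$, with $\varphi$ and $\psi$ the normalizations of $f(A\cup\cdot)$ and $f(B\cup\cdot)$. The second function has smaller gains and a larger mean, so the hypothesis holds.

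For (b), it suffices to consider non-trivial increasing events $\mathcal A,\mathcal B$ on disjoint sets of coordinates. Put $m_{ab}=\mathbb E_\mu[f\mid\mathbf 1_{\mathcal A}=a,\ \mathbf 1_{\mathcal B}=b]$. By Harris' inequality [15], a product measure conditioned on an increasing event dominates the same measure conditioned on its complement. Couple these laws by inclusion, independently on the two sets of coordinates, and use a common sample on the remaining coordinates. Monotonicity and submodularity give

$$m_{00}\le\min(m_{01},m_{10}),\qquad m_{00}+m_{11}\le m_{01}+m_{10}.$$

Hence $m_{01}m_{10}-m_{00}m_{11}\ge(m_{01}-m_{00})(m_{10}-m_{00})\ge0$. The two events are independent under $\mu$, so this says that their covariance under $\mu_f$ is non-positive. $\square$

The case $|B\setminus A|=1$ of (a) is the *stochastic covering property* of Pemantle and Peres [19], under which Hermon and Salez [16] prove modified log-Sobolev inequalities. Theorem 5 does not follow from strong Rayleigh theory. For $n=3$ and $f=\mathbf 1[S\ne\emptyset]$, the generating polynomial of the SPP restricts on the diagonal to a multiple of $(1+z)^3-1$, which has non-real zeros.

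## 4 Concentration of Submodular Functions

If $X\sim\mu$ and $Y\sim\mu_f$, then $f(Y)$ has the size-biased law of $f(X)$. Our theorems therefore supply bounded size-bias couplings. The passage from such a coupling to tail bounds is due to Ghosh and Goldstein [14] and, in the form below, to Arratia and Baxendale [2].

**Corollary 1.** *Let $f\ge0$ be submodular with all gains in $[-1,1]$. Let $X\sim\mu$ and $m=\mathbb Ef(X)>0$. Take $c=1$ if $f$ is monotone and $\mu$ is as in Theorem 4. Take $c=2$ if $f$ is not necessarily monotone and $\mu$ is a product measure or uniform on $k$-subsets. Then for all $t>0$,*

$$t\Pr[f(X)\ge t]\le m\Pr[f(X)\ge t-c],\qquad m\Pr[f(X)\le t-c]\le t\Pr[f(X)\le t].\tag{10}$$

*Moreover, for all real $\theta$,*

$$\log\mathbb Ee^{\theta f(X)}\le\frac mc\,(e^{c\theta}-1).\tag{11}$$

*Proof.* Theorems 2–4 give a coupling with $f(Y)\le f(X)+c$. For every function $\phi$ we have $\mathbb E[f(X)\phi(f(X))]=m\,\mathbb E\phi(f(Y))$. Indicators of half-lines give (10). For $M(\theta)=\mathbb Ee^{\theta f(X)}$, the same identity gives $M'(\theta)\le me^{c\theta}M(\theta)$ when $\theta\ge0$, and the reverse inequality when $\theta\le0$. Integrating from $0$ gives (11). $\square$

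In particular, monotone submodular functions of strongly Rayleigh samples obey both Chernoff bounds around their true mean, with the constants known for independent variables [7, 24]. By comparison, the variance parameter in the Lipschitz bounds of [19] and [13] is the sample size or $n$, rather than $m$. Duppala et al. [9], addressing a question of Qiu and Singla [20], allow weaker dependence assumptions, but bound only the lower tail, around the smaller mean for independent variables.

For monotone $f$ and strongly Rayleigh $\mu$, inequality (11) can also be reached by combining the entropy contraction of [8] with the method of [6]. The coupling adds the recursion (10), which compares the actual tail probabilities at neighbouring thresholds.

## 5 An Example

Let $V$ consist of $n/2$ pairs of duplicates. A DPP can choose exactly one item from each pair, uniformly and independently. One might try to imitate it with the SPP of the cut function that counts split pairs, or with a learned mixture of submodular functions.

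No such choice comes close. A $1$-edit changes the number of fully selected pairs by at most one. By Theorem 2, under every SPP this number can be coupled to within one of a $\mathrm{Binomial}(n/2,1/4)$ variable. The same coupling works simultaneously for all monotone statistics with gains at most one, including all the counts $|Y\cap T|$.

## 6 Discussion

A submodular function used as a density changes an independent sample by at most two points. This explains the difference between SPP and DPP samples observed in [17], and by Lemma 1 it says much more than a bound on the range of the probabilities. The results concern samples only. The mode of an SPP maximizes $f$ and can be highly diverse. Since mixtures of SPPs are again SPPs, stronger effects on samples require products, powers or exponentials, and Theorem 4 bounds what each monotone factor can contribute.

We have not settled the case of non-monotone functions under general strongly Rayleigh priors. One swap is not enough there. If the prior picks one item uniformly from each of $\{1,1'\}$ and $\{2,2'\}$, then $f=x_1(1-x_2)$ forces $\{1',2\}$ to become $\{1,2'\}$. We do not know whether a $2$-edit always suffices.
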